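# Crowdsourced Clustering: Large Queries Are Quadratically Cheaper than Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the clustering of $n$ items into $K$ clusters by crowd workers who see up to $k$ items at a time and sort them into piles. We assume only that two items share a pile with probability at least $p$ when they belong together, and at most $q=p-\delta$ otherwise. Errors within an answer may be arbitrarily dependent, and may vary with the items and their context. With edge queries, each item must be shown on the order of $1/\delta^2$ times. We prove that large, adaptively chosen queries reduce this to $1/\delta$, for every such crowd and all cluster sizes. For fixed $q$ and large $n$, we determine the minimax cost up to a constant factor in $k$, $K$, $\delta$ and the error rate simultaneously. For exact recovery with small $\delta$ and $k\gg K/\delta$, the optimal cost is $(1+o(1))\,n\ln n/(2\delta)$ item views. Adaptivity is necessary: non-adaptive queries of any size, including random ones, need $\Omega(n\ln n/\delta^2)$ views.

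## 1 Introduction

A person who cannot name the species in a set of bird photographs can often still tell which ones look alike. Crowdsourced clustering builds a labeling out of many such unreliable judgments. Since each judgment is paid for, the choice of query matters.

Vinayak and Hassibi [1] compared queries on two items (edges) with queries on three (triangles), and found triangles better at equal budget. Their work exposes a trade-off. A larger query reveals more pairs per image examined. However, the answer is a partition, so these pairs are dependent, and the recovery guarantee in [1] pays a penalty for the dependence.

This trade-off is hard to settle with a generative model. Some images are much more confusing than others, and experiments show that the judgment of a pair changes with the other images on the screen [2]. We therefore ask how much larger queries can save if all we know is that each pair is judged slightly better than chance.

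### 1.1 Our Contribution

Let $\delta=p-q$ be the gap between the edge densities inside and between clusters, and put

$$\Gamma:=\frac1\delta+\frac{\min\{1,K/k\}}{\delta^2}.$$

We show that the number of views per item that is necessary and sufficient for a small error rate $\varepsilon\le 1/K$ is

$$\Theta\!\left(\frac{K}{k\delta^2}+\Gamma\ln\frac1\varepsilon\right).$$

For edges and triangles this is of order $(K+\ln(1/\varepsilon))/\delta^2$. It falls to order $\ln(1/\varepsilon)/\delta$ at $k\approx K/\delta$, and still larger queries gain only a constant factor. For exact recovery the cost is $\Theta(\Gamma\, n\ln n)$, and we find the leading constant for large queries.

The algorithm places a few already labeled *anchors* in every query and chooses them by boosting. Some adaptive choice of this kind is unavoidable. For exact recovery of two clusters, no non-adaptive design of any query size beats edges by more than a constant factor in the worst case.

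### 1.2 Problem Setup

Each item $i\in[n]$ has an unknown label $x_i\in[K]$, where $K\ge2$. The clusters may have any sizes. A *query* is a set $S$ of at most $k$ items, shown in random order, where $k\ge 2$. Its answer is a partition of $S$ into any number of piles. We write $i\sim j$ if $i$ and $j$ share a pile; in particular $i\sim i$.

A query costs $|S|$ *views*. An algorithm knows $n,K,k,p,q$ and outputs a partition of $[n]$. Its number of *errors* is the smallest number of items whose deletion makes the output agree with the truth. It is *non-adaptive* if its queries do not depend on the answers.

### 1.3 Related Works

[3] proves an $\Omega(nK/\delta^2)$ lower bound for edge queries with persistent noise, and [4] gives algorithms with leading term $O(nK\log n/\delta^2)$ under semi-random noise. [5, 6] study adaptive edge queries that may be repeated, as ours may. The bounds in all these works scale as $1/\delta^2$.

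[7] collects partitions of large sets of images and combines them by Bayesian inference. [1] proves a guarantee for random triangles and clusters of size $\Omega(\sqrt n)$. [8] gives nearly tight bounds for $k$-item partition queries without noise.

The closest result in form is that of Karger, Oh and Shah [9]. They show that binary labeling costs $\Theta(\ln(1/\varepsilon)/\delta)$ answers per item, where $\delta$ is the mean squared bias of a worker. Their items are equally hard and their errors are independent given the worker. There, random assignments are order-optimal and adaptivity does not help. We obtain the same rate from pairwise probabilities alone, and in this setting adaptivity is needed. Our crowd A below is an analogue of their model.

Several of our tools are borrowed. Reweighting with rejection sampling comes from boosting [10, 11], and comparison with landmarks appears in [12]. Our score is a bias-corrected difference of Brier losses. Its mean is the two-sample statistic of [13], and Lemma 1 is a finite-sample relative of the mixability of the Brier loss [14]. We also use a noisy knockout tournament [15], the guess-and-confirm scheme of [16], and change of measure as in [17].

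## 2 Models

### 2.1 General Crowds

A *crowd* assigns to each query $S$ a distribution on the partitions of $S$. Each time $S$ is asked, a fresh independent sample is returned. It is a *$(p,q)$-crowd* for $x$ if, for every query $S$ and all $i,j\in S$,

$$\Pr(i\sim j)\ge p\ \text{ if }x_i=x_j,\qquad \Pr(i\sim j)\le q\ \text{ if }x_i\ne x_j. \tag{2.1}$$

The distributions for different queries need not be related. The stochastic block model, the triangle block model and the one-coin models of [1] are special cases.

An algorithm is *$\varepsilon$-accurate* if it makes at most $\varepsilon n$ errors in expectation for every $x$ and every $(p,q)$-crowd. It is *exact* if its worst-case probability of making any error tends to $0$ as $n\to\infty$. Its *cost* is its worst-case expected number of views.

### 2.2 Three Hard Crowds

For the lower bounds, let $0<q<1$, $\omega=\min\{q,1-q\}$ and $\Delta=2\delta/\omega$, and assume $\Delta\le1/100$.

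With probability $\omega$ a worker is *attentive*. She draws independent uniform signs $\sigma_1,\dots,\sigma_K$, which determine a mean $u_i$ for each item as in Table 1. She then gives each item an independent sign with mean $u_i$ and forms two piles by sign. With probability $q-\omega(1+\kappa)/2\in[0,1-\omega]$ the worker makes a single pile. Otherwise she separates all the items.

| Crowd | Type of item | $u_i$ | $\kappa$ |
|---|---|---|---|
| A | label $a$ | $\sqrt\Delta\,\sigma_a$ | $0$ |
| B | label $1$ | $\frac12+2\Delta$ | $\frac14+\Delta$ |
| | label $b\ge2$ | $\frac12+\sqrt{2\Delta}\,\sigma_b$ | |
| C ($K=2$) | label $1$ | $\frac12+2\Delta$ | $\frac14+\Delta$ |
| | label $2$, plain | $\frac12+\frac14\sigma_1$ | |
| | label $2$, disguised | $\frac12+8\Delta\sigma_1+\sqrt{2\Delta}\,\sigma_2$ | |

Table 1: The means used by an attentive worker. In all cases $|u_i|\le3/4$.

For distinct items, $\Pr(i\sim j)=q+\frac\omega2(\mathbb E u_iu_j-\kappa)$. In each crowd, $\mathbb E u_iu_j\ge\kappa+\Delta$ inside clusters and $\mathbb E u_iu_j\le\kappa$ between them. So all three are $(p,q)$-crowds.

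## 3 Value of a Query

Two prices for a query are proposed in [1]: the response time and the entropy of the answer. Counting views idealizes the first, and gives the ratio $3:2$ between triangles and edges used there. An answer on $S$ has entropy at most $|S|\log|S|$, so our upper bounds hold for entropy with an extra factor $\log k$. An edge answer from crowd A or B has entropy bounded below in terms of $q$. Hence the separation from edges holds for entropy too, up to a logarithm.

We now quantify the evidence that one view provides. A *panel* is a tuple $R=(r_1,\dots,r_m)$ of $m\ge2$ items from one cluster, with repetitions allowed. Given an answer to a query that contains $i$ and $R$, define

$$f(i,R)=\frac2m\sum_{j}\mathbf 1[i\sim r_j]-\frac1{m(m-1)}\sum_{j\ne l}\mathbf 1[r_j\sim r_l]\ \in[-1,2].$$

Define $\theta\in(0,1)$ by

$$\frac1{\delta\theta}=\frac1\delta+\frac{12}{(m-1)\delta^2}. \tag{3.1}$$

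**Lemma 1.** *Let $i,r_1,\dots,r_m$ be independent samples from any one distribution on a cluster, and let $R=(r_1,\dots,r_m)$. Fix a panel $R'$ of length $m$ from another cluster, and a set $J$ of at most $k-2m-1$ items. Ask a $(p,q)$-crowd the query $\{i\}\cup R\cup R'\cup J$, and let $Z=f(i,R)-f(i,R')$. Then*

$$\mathbb E\, e^{-\theta Z}\le1,\qquad \mathbb E\, e^{-s\theta Z}\le e^{-2\delta\theta s(1-3s)}\quad\text{for }0<s\le\tfrac16 .$$

Thus $\theta Z$ behaves like a log-likelihood ratio with drift $2\delta\theta$, although no likelihood is known. For $m\gg1/\delta$ this drift is about $2\delta$, whereas an edge guarantees only order $\delta^2$.

The reason is geometric. Let $d$ be the Euclidean distance between the pile frequencies of the two panels. Then $Z$ has mean about $d^2$ and fluctuations of order $d$, while (2.1) forces the average of $d^2$ to be at least $2\delta$.

## 4 Guaranteed Recovery of the True Clusters

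In this section $0\le q<p\le 1$ are arbitrary and $C$ is an absolute constant.

**Theorem 1.** *For $0<\varepsilon\le1/K$ there is an $\varepsilon$-accurate algorithm of cost at most*

$$Cn\left(\frac K{k\delta^2}+\Gamma\ln\frac1\varepsilon\right)+2^K\,\mathrm{poly}(K,k,1/\delta,1/\varepsilon).$$

*There is also one of cost at most*

$$Cn\left(\frac1\delta+\frac{K^2}{k\delta^2}\right)\ln\frac1\varepsilon+\mathrm{poly}(K,k,1/\delta,1/\varepsilon).$$

The additive terms do not depend on $n$. The second algorithm attains the rate $\ln(1/\varepsilon)/\delta$ with polynomial overhead once $k\ge K^2/\delta$.

**Theorem 2.** *Fix $k,K,p,q$ and let $n\to\infty$. There is an exact algorithm of cost at most $(C\Gamma+o(1))\,n\ln n$. If $\rho:=\sqrt{K/(k\delta)}\le1/8$, there is one of cost at most*

$$\frac{1+32\rho+o(1)}{2\delta}\;n\ln n .$$

We describe the key idea here and give the proofs in the supplementary material. Lemma 1 applies only to an item drawn from the same distribution as its panel. It says nothing about atypical items, such as the disguised items of crowd C.

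We therefore keep a running score for every item and draw each panel with exponential weights on these scores. The anchors then resemble the items that are currently scored worst. Lemma 1 says exactly that the total weight is controlled from round to round. Only the candidates for anchors need to be labeled by edge queries, and their number does not grow with $n$ at fixed $\varepsilon$.

## 5 Limits on Performance

In this section $q\in(0,1)$ is fixed and $\delta\le\omega/200$. The constants $c,\varepsilon_0>0$ depend only on $q$.

**Theorem 3.** *(a) If $\varepsilon\le\varepsilon_0$ and $n\ge K/\varepsilon$, every $\varepsilon$-accurate algorithm has cost at least*

$$cn\left(\frac K{k\delta^2}+\Gamma\ln\frac1\varepsilon\right).$$

*(b) For fixed $k,K,p,q$, every exact algorithm has cost at least*

$$(1-o(1))\max\left\{c\,\Gamma,\ \frac{1-2\delta/\omega}{2\delta}\right\}n\ln n .$$

So the leading terms of Theorems 1 and 2 have the right order. The constant $1/(2\delta)$ is sharp as $\delta\to0$ and $k\delta/K\to\infty$.

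**Theorem 4.** *Let $K=2$, let $k\le n$ be arbitrary, and consider non-adaptive algorithms.*

*(a) For large $n$, exact recovery with worst-case probability at least $1/2$ costs at least $c\,n\ln n/\delta^2$.*

*(b) If $\varepsilon\le\varepsilon_0$ and $n\ge2/\varepsilon$, every $\varepsilon$-accurate algorithm costs at least*

$$\frac{c\,n\ln(1/\varepsilon)}{\delta^2(1+\varepsilon k)}.$$

The order in part (a) is attained by comparing every item repeatedly with item 1.

## 6 Summary

If each pair in a query is judged with margin $\delta$, then large adaptive queries reduce the cost of clustering from order $1/\delta^2$ to order $1/\delta$ per item. No dependence among the errors within an answer can prevent this, and no algorithm does better in the worst case. The gain saturates at about $K/\delta$ items per query.

The margin must hold at the query size used. Real workers tire on large queries, and [2] reports diminishing returns beyond four or five items. Our bounds show that large queries can tolerate a loss of margin down to roughly the square of the edge margin. We have not tested this on a platform. Two questions remain open: the sharp dependence on $q$ as $q\to0$, and whether the factor $2^K$ in Theorem 1 can be removed.

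## References

[1] R. Korlakai Vinayak and B. Hassibi. Crowdsourced clustering: Querying edges vs triangles. *NIPS*, 2016.

[2] Y. Chen and R. Korlakai Vinayak. Query design for crowdsourced clustering: Effect of cognitive overload and contextual bias. *ICML Workshop on Models of Human Feedback for AI Alignment*, 2024.

[3] A. Mazumdar and B. Saha. Clustering with noisy queries. *NIPS*, 2017.

[4] A. Del Pia, M. Ma and C. Tzamos. Clustering with queries under semi-random noise. arXiv:2206.04583, 2022.

[5] Y. Chen, R. Korlakai Vinayak and B. Hassibi. Crowdsourced clustering via active querying: Practical algorithm with theoretical guarantees. *HCOMP*, 2023.

[6] R. S. Y. Teo, P. N. Karthik, R. Korlakai Vinayak and V. Y. F. Tan. Almost asymptotically optimal active clustering through pairwise observations. arXiv:2602.05690, 2026.

[7] R. Gomes, P. Welinder, A. Krause and P. Perona. Crowdclustering. *NIPS*, 2011.

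[8] H. Black, A. Mazumdar and B. Saha. Learning partitions with optimal query and round complexities. arXiv:2505.05009, 2025.

[9] D. R. Karger, S. Oh and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 2014.

[10] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.

[11] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[12] M.-F. Balcan and A. Blum. On a theory of learning with similarity functions. *ICML*, 2006.

[13] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola. A kernel two-sample test. *JMLR*, 2012.

[14] V. Vovk and F. Zhdanov. Prediction with expert advice for the Brier game. *JMLR*, 2009.

[15] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Computing*, 1994.

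[16] H. Yamamoto and K. Itoh. Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Trans. Information Theory*, 1979.

[17] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

# Supplementary Material

## A Proof of Lemma 1

Put $h=2/(m-1)\le2$, so that $1/\theta=1+6h/\delta$. Let $\mathcal G$ be generated by the multiset $\{i,r_1,\dots,r_m\}$ and the answer. The query is a function of this multiset. Hence, given $\mathcal G$, the item $i$ is a uniformly random one of its $m+1$ entries.

Let $P$ be the vector of pile frequencies of these $m+1$ entries, and let $Q$ be that of $R'$. Put $d=\|P-Q\|_2\le\sqrt2$.

**Conditional mean.** Let $\phi$ be the fraction of pairs of distinct positions in the multiset that share a pile, and let $\phi'$ be the same fraction for $R'$. Then

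$$\phi=\|P\|^2-\frac{1-\|P\|^2}{m},\qquad \phi'=\|Q\|^2-\frac{1-\|Q\|^2}{m-1}.$$

By symmetry, $\mathbb E[f(i,R)\mid\mathcal G]=2\phi-\phi=\phi$. Also $\mathbb E[f(i,R')\mid\mathcal G]=2\langle P,Q\rangle-\phi'$. Therefore

$$\mu:=\mathbb E[Z\mid\mathcal G]=\phi+\phi'-2\langle P,Q\rangle\in[d^2-h,\ d^2].$$

Two copies of an item always share a pile, so (2.1) applies to every pair of positions. It gives $\mathbb E\mu\ge 2p-2q=2\delta$.

**Conditional range.** Suppose $i$ lies in pile $B$. It shares that pile with $t=(m+1)P(B)-1$ entries of $R$, so

$$f(i,R)=\frac{2t}m-\frac{(m+1)m\phi-2t}{m(m-1)}=\frac{2t-(m+1)\phi}{m-1}.$$

Hence $Z$ equals $2\big((1+h)P(B)-Q(B)\big)$ plus a $\mathcal G$-measurable term. Two coordinates of $P-Q$ differ by at most $\sqrt2\,d$. So, given $\mathcal G$, the variable $Z$ lies in an interval of length $2(\sqrt2\,d+h)$.

**Exponential moments.** Let $0\le\lambda\le1$ and $\nu=\lambda(1-\lambda)\le1/4$. We have $(\sqrt2\,d+h)^2/2\le d^2+3h\le\mu+4h$. Hoeffding's lemma therefore gives

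$$\mathbb E[e^{-\lambda Z}\mid\mathcal G]\le\exp(-\nu\mu+4h\lambda^2).$$

The variable $v=\mu+h$ lies in $[0,4]$, so $e^{-\nu v}\le1-\nu v+\nu^2v^2/2\le1-\nu(1-2\nu)v$. Using $\mathbb Ev\ge2\delta+h$ and $\nu\le\lambda$, we obtain

$$\ln\mathbb E\,e^{-\lambda Z}\le \nu h-\nu(1-2\nu)(2\delta+h)+4h\lambda^2\le-2\delta\nu(1-2\nu)+6h\lambda^2 .$$

For $\lambda=\theta$ the right side is at most $-\delta\theta(1-\theta)+6h\theta^2=0$.

For $\lambda=s\theta$, use $\nu(1-2\nu)\ge\lambda(1-3\lambda)$ and $\delta+h\le\delta/\theta$. The right side is then at most

$$-2\delta\lambda+6\lambda^2\delta/\theta=-2\delta\theta s(1-3s).\qquad∎$$

## B Boosting the Anchors

For now we allow calls to an *expert* who returns the label of any item. We remove the expert in Section C.3.

Let $U$ be a *pool* of items, $n_a$ of which have label $a$. Let $H$ be a set of ordered pairs of distinct labels, and let $\alpha,\beta\in(0,1/2]$. An *$(\alpha,\beta)$-test* decides, for each $i\in U$ and each pair in $H$, whether $i$ *passes* that pair. For every $(a,b)\in H$ we require

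$$\begin{aligned}\mathbb E\,\#\{i:x_i=a,\ i\text{ fails }(a,b)\}&\le4\alpha\,(n_a+|U|/K),\\ \mathbb E\,\#\{i:x_i=b,\ i\text{ passes }(a,b)\}&\le2\beta\,(n_b+|U|/K).\end{aligned}\tag{B.1}$$

**Lemma 2.** *Let $m\ge2$, $0<s\le1/6$ and $k':=k-2m|H|\ge1$. Put*

$$\gamma=2\delta\theta s(1-3s),\qquad T=\left\lceil\frac{s\ln(1/\beta)+\ln(1/\alpha)}{\gamma}\right\rceil,\qquad N=\left\lceil\frac{3mTK}{\alpha^2\beta}\right\rceil .$$

*There is an $(\alpha,\beta)$-test that uses at most $|U|Tk/k'$ views and $kT(N+61)$ expert calls.*

*Proof.* If $|U|<61kT$, send all items to the expert. Otherwise send fewer than $k$ of them, so that $k'$ divides the number left. An item sent to the expert passes $(a,b)$ exactly when its label is $a$. We may thus assume that $|U|\ge60kT$ and that $k'$ divides $|U|$.

**The test.** For each pair $(a,b)\in H$, every item has a score $F$, initially $0$. The item is *open* for that pair while $\alpha^{1/s}<e^F<1/\beta$. An open item of label $a$ has weight $e^{-sF}<1/\alpha$. An open item of label $b$ has weight $e^F<1/\beta$. Perform $T$ rounds of the following steps.

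1. For each pair $(a,b)$, try to draw an $a$-panel $R_a$ and a $b$-panel $R_b$. A trial for an entry of $R_a$ picks a uniform item of $U$ and calls the expert. If the item is open and has label $a$, it is accepted with probability $\alpha$ times its weight. Entries of $R_b$ are drawn in the same way, with $b$ and $\beta$. A panel *fails* if one of its $m$ entries is not found in $N$ trials.
2. Split $U$ uniformly at random into batches of size $k'$. Query each batch together with all the panels that did not fail.
3. For each pair $(a,b)$, update the score of each open item $i$. Add $\theta\,(f(i,R_a)-f(i,R_b))$ if both panels exist. Add $-2$ if $R_a$ failed, and add $2$ if only $R_b$ failed.

At the end, an item passes $(a,b)$ if $e^F\ge1/\beta$. The bounds on views and expert calls are immediate.

**One round.** Fix a pair $(a,b)$ and a round, and condition on the past. Let $X$ be the total weight of the open items of label $a$. Let $X'$ be the sum of $e^{-sF}$ over these same items after the round. Put $\zeta=e^3k/|U|$. We claim that

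$$\mathbb EX'\le(e^{-\gamma}+\zeta)X+\frac{\alpha\beta|U|}{KT}. \tag{B.2}$$

There are three cases.

* *$R_a$ fails.* This has probability at most $m\exp(-N\alpha X/|U|)$, and then $X'\le e^2X$. Since $ye^{-y}\le1/e$, this case contributes at most $3m|U|/(\alpha N)\le\alpha\beta|U|/(KT)$.
* *Only $R_b$ fails.* Then $X'=e^{-2s}X\le e^{-\gamma}X$.
* *Both panels exist.* Condition also on all panels other than $R_a$. The entries of $R_a$ are independent samples from the distribution $D$ proportional to the weights. Moreover, $X'/X$ is the average of $e^{-s\theta Z_i}$ over $i$ drawn from $D$, where $Z_i=f(i,R_a)-f(i,R_b)$.

In the third case, the batch-mates of $i$ form a uniform $(k'-1)$-subset of $U\setminus\{i\}$. Replace them by a uniform $(k'-1)$-subset of $U$, independent of $i$. The two laws are within total variation distance $k/|U|$, and $|Z_i|\le3$. So the expectation changes by at most $\zeta$. After the replacement, Lemma 1 applies, with $J$ consisting of the batch-mates and the panels of the other pairs. It bounds the expectation by $e^{-\gamma}$. This proves (B.2).

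Define $Y,Y'$ in the same way for the open items of label $b$, with weights $e^F$. Failure of $R_b$ contributes at most $3m|U|/(\beta N)\le|U|/(KT)$. If only $R_a$ fails, the weights decrease. If both panels exist, the first inequality of Lemma 1 applies with their roles exchanged. Hence

$$\mathbb EY'\le(1+\zeta)Y+\frac{|U|}{KT}. \tag{B.3}$$

**All rounds.** Since $\gamma\le1/6$, we have $e^{-\gamma}+\zeta\le e^{-\gamma}(1+2\zeta)$. Also $(1+2\zeta)^T\le e^{2e^3/60}<2$. Scores that are no longer open never change. Iterating (B.2) and (B.3) gives, after round $T$,

$$\mathbb E\sum_{x_i=b}e^{F_i}\le2\Big(n_b+\frac{|U|}K\Big),\qquad \mathbb E\sum_{x_i=a}e^{-sF_i}\le2\Big(n_a+\frac{|U|}K\Big),$$

$$\mathbb E\sum_{x_i=a,\ i\text{ open}}e^{-sF_i}\le2\Big(e^{-\gamma T}n_a+\frac{\alpha\beta|U|}K\Big)\le2\alpha\beta^s\Big(n_a+\frac{|U|}K\Big).$$

A passing item of label $b$ contributes at least $1/\beta$ to the first sum. A failing item of label $a$ contributes at least $1/\alpha$ to the second sum or at least $\beta^s$ to the third. This gives (B.1). ∎

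**Lemma 3.** *For every $k\ge2$ and every $H$, there is an $(\alpha,\beta)$-test that uses*

$$O\!\left(\Big(\frac1\delta+\frac{|H|}{k\delta^2}\Big)\ln\frac1{\alpha\beta}\right)$$

*views per item of $U$. For $H_a=\{(a,b):b\ne a\}$ there is one that uses $O(\Gamma\ln\frac1{\alpha\beta})$ views per item. Both make at most $\beta^{-1}\mathrm{poly}(K,k,1/\delta,1/\alpha,\ln(1/\beta))$ expert calls.*

*Proof.* To *compare* two items $r$ times, ask their edge query $r$ times. Declare a match if they share a pile in at least a fraction $(p+q)/2$ of the answers. By Hoeffding's inequality, the verdict is wrong with probability at most $e^{-r\delta^2/2}$.

This yields an *edge test* for $H_a$. Call the expert on $\lceil K/\alpha\rceil$ independent uniform items of $U$. If none has label $a$, all items fail. This event contributes at most $n_ae^{-Kn_a/(\alpha|U|)}\le\alpha|U|/K$ to the first line of (B.1). Otherwise compare every item $\lceil2\delta^{-2}\ln\frac1{\alpha\beta}\rceil$ times with one item of label $a$, and pass the matches. This satisfies (B.1).

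For general $H$, there are three cases.

* If $k<8$, run the edge test for each first label that occurs in $H$.
* If $1\le|H|\le k/8$, use Lemma 2 with $s=1/6$ and $m=\lfloor k/(4|H|)\rfloor$. Then $k'\ge k/2$ and $m-1\ge k/(12|H|)$, so (3.1) gives the bound.
* If $k\ge8$ and $|H|>k/8$, split $H$ into $O(|H|/k)$ parts of size at most $k/8$. By the previous case, each costs $O(\delta^{-2}\ln\frac1{\alpha\beta})$ views per item.

For $H_a$, take the cheaper of this test and the edge test. ∎

## C Proofs of Theorems 1 and 2

Fix parameters $\eta\in(0,1/4]$ and $\beta\in(0,1/2]$.

### C.1 Guessing

Given a set $U$ of items, we produce guesses of which at most $\eta|U|$ are wrong in expectation. Each item starts with the list $[K]$ of candidate labels. We run stages $j=1,2,\dots$ until the lists have length one.

In stage $j$, items with the same list form a pool. Cut that list into as few *heats* of at most $2^j$ labels as possible. Let $H$ consist of the pairs $(a,b)$ with $a<b$ in a common heat. Apply Lemma 3 with both error parameters equal to $\alpha_j=\eta4^{-j}/8$.

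For a given item, $a$ wins the match $(a,b)$ if the item passes, and $b$ wins otherwise. From each heat the item keeps the label that won all its matches, or an arbitrary label if none did.

An item can lose its true label only if that label loses one of fewer than $2^j$ matches. Sum (B.1) over matches, labels and pools. The expected number of such items in stage $j$ is at most $8\cdot2^j\alpha_j|U|=\eta2^{-j}|U|$. The total over all stages is at most $\eta|U|$.

Before stage $j$ the lists have length $\lceil K/G_j\rceil$, where $G_j=2^{j(j-1)/2}$. The stage is run only if $G_j<K$. So there are $O(\sqrt{\ln K})$ stages, and $|H|\le2^{j+1}K/G_j$. The number of views per item is

$$\sum_jO\!\left(\Big(\frac1\delta+\frac{2^jK}{G_jk\delta^2}\Big)\,j\ln\frac1\eta\right)=O\!\left(\Big(\frac{\ln K}\delta+\frac K{k\delta^2}\Big)\ln\frac1\eta\right). \tag{C.1}$$

There are at most $2^K$ pools in all.

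### C.2 Confirming

A *pass* over $U$ first makes the guesses. Then, for each $a$, it runs an $(\alpha,\beta)$-test for $H_a$ on the items guessed to be $a$, with $\alpha=\eta/(8K)$. Items that pass all of $H_a$ receive the final label $a$. The rest go on to the next pass.

By (B.1), in expectation at most $4\beta|U|$ items receive a wrong label, and at most $\eta|U|+8K\alpha|U|=2\eta|U|$ items go on.

Start from $U=[n]$, make $\lceil\log_2(1/\beta)\rceil$ passes, and label the leftover items arbitrarily. The expected sizes of the successive sets $U$ sum to at most $n/(1-2\eta)\le2n$. At most $\beta n$ items are left over in expectation. So the expected number of errors is at most $9\beta n$.

Let $t$ be the bound on the views per item in one pass. The total number of views is at most $nt/(1-2\eta)$ in expectation, and never exceeds $nt\lceil\log_2(1/\beta)\rceil$. The number of expert calls never exceeds

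$$M=2^K\beta^{-1}\,\mathrm{poly}(K,k,1/\delta,1/\eta,1/s,\ln(1/\beta)).$$

Here $s$ is the parameter of the confirming test if it is taken from Lemma 2, and $s=1/6$ otherwise. The two deterministic bounds hold whatever the expert answers.

### C.3 Removing the Expert

Keep one representative of each cluster met so far. To answer a call, compare the item $\lceil2\delta^{-2}\ln(KM/\beta)\rceil$ times with each representative, and return the label of a match. If there is no match, the item becomes a representative with a uniformly random unused label. If no label is unused, answer arbitrarily.

With probability at least $1-\beta$, all verdicts are correct. The run then coincides with one that uses a true expert for a uniformly random renaming of the labels. We obtain an algorithm without an expert that makes at most $10\beta n$ errors in expectation and has cost at most

$$nt\left(\frac1{1-2\eta}+\beta\lceil\log_2(1/\beta)\rceil\right)+O\!\left(\frac{KM}{\delta^2}\ln\frac{KM}\beta\right). \tag{C.2}$$

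### C.4 Proof of Theorem 1

Take $\eta=1/4$ and $\beta=\varepsilon/10$, and confirm with Lemma 3. Since $K\le1/\varepsilon$, (C.1) and Lemma 3 give $t=O(K/(k\delta^2)+\Gamma\ln(1/\varepsilon))$. The first claim follows from (C.2).

For the second claim, apply Lemma 3 once to $U=[n]$ and all pairs $a<b$, with $\alpha=\beta=\varepsilon/(16K)$. Give each item the label that wins all its matches, if there is one, and an arbitrary label otherwise. By (B.1), this makes at most $8K\alpha n=\varepsilon n/2$ errors in expectation. Simulate the polynomially many expert calls as in Section C.3, with failure probability $\varepsilon/2$. ∎

### C.5 Proof of Theorem 2

Put $L=\sqrt{\ln n}$, and take $\eta=1/\ln n$ and $\beta=e^L/n$. Guessing costs $O(\ln\ln n)$ views per item. Confirming with Lemma 3 gives $t\le(C\Gamma+o(1))\ln n$.

If $\rho\le1/8$, confirm instead with Lemma 2, taking $s=1/L$ and $m=\lceil1/(\rho\delta)\rceil+1\le2/(\rho\delta)$. Then $2m(K-1)\le4\rho k$. By (3.1), $1/(\delta\theta)\le(1+12\rho)/\delta$. Since $s^{-1}\ln(1/\alpha)=o(\ln n)$,

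$$t\le(1+o(1))\,\frac{1+12\rho}{1-4\rho}\cdot\frac{\ln n}{2\delta}\le\frac{1+32\rho+o(1)}{2\delta}\ln n .$$

In both cases $M\le ne^{-L}(\ln n)^{O(1)}$, so (C.2) is $(1+o(1))nt+o(n)$. At most $10e^L$ errors remain in expectation. We remove them as follows.

1. Choose a uniformly random *leader* in each output cluster, and label it by the expert.
2. Compare each item $\lceil4L/\delta^2\rceil$ times with its leader.
3. Give each matching item its leader's label, and send the other items to the expert.

Here we use a fresh simulated expert with $O(\ln n)$ views per call, all of whose answers are correct with probability $1-o(1)$.

Consider an output cluster that contains $e$ of the deleted items in the definition of errors. In expectation, at most $2e$ of its members have a true label different from the leader's. So there are at most $20e^L$ such items in expectation.

Each verdict in step 2 is wrong with probability at most $e^{-2L}$. Hence the probability that one of these items matches its leader is at most $20e^{-L}\to0$. The expected number of expert calls is at most $K+20e^L+ne^{-2L}$. The three steps therefore cost $O(nL)=o(n\ln n)$. ∎

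## D Proofs of Theorems 3 and 4

Constants in this section may depend on $q$. We may assume that the algorithm has finite cost. Let $V_i$ be the number of queries that contain $i$.

The transcript $\mathcal Y$ records the algorithm's randomness, which of the three behaviors each worker used, and the item signs of the attentive workers. It includes the signs $\sigma_a$ only where stated. By the chain rule, the KL divergence between two laws of $\mathcal Y$ is the expected sum, under the first law, of the divergences of the individual answers.

### D.1 Preliminaries

**Signs.** For two random signs with means $u$ and $v$, where $|v|\le3/4$, the chi-square bound gives

$$\mathrm{KL}\le\frac{(u-v)^2}{1-v^2}\le3(u-v)^2. \tag{D.1}$$

Suppose that $\ell$ signs are independent given a uniform sign $\sigma$, and have mean $v+\tau\sigma$. Let $\hat\sigma$ be the posterior mean of $\sigma$. By Pinsker's inequality, conditional independence and (D.1),

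$$\mathbb E\hat\sigma^2\le2I(\sigma;\text{the }\ell\text{ signs})\le6\ell\tau^2. \tag{D.2}$$

**From partitions to labels.** Let $\hat x_i$ be the true label of a uniformly random other member of the output cluster of $i$, or $1$ if there is none. It depends only on $\mathcal Y$, the other labels $x_{-i}$, and independent randomness.

An output cluster of size $z\ge2$ with $e$ deleted items yields at most $e+(z-e)e/(z-1)\le2e$ wrong predictions in expectation. At most $K$ singleton clusters are not deleted. So an $\varepsilon$-accurate algorithm with $n\ge K/\varepsilon$ satisfies

$$\frac1n\sum_i\Pr(\hat x_i\ne x_i)\le3\varepsilon. \tag{D.3}$$

**Evidence per item.** Draw the labels independently from a prior $\pi$ with $0<\pi_a\le1/2$ for all $a$. Let $x^{i\to b}$ be $x$ with its $i$th label changed to $b$, and define

$$\Lambda_i=-\ln\sum_{b\ne x_i}\frac{\pi_b}{1-\pi_{x_i}}\cdot\frac{\Pr(\mathcal Y\mid x^{i\to b})}{\Pr(\mathcal Y\mid x)}.$$

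**Lemma 4.** *For crowd A or B, let $\mathcal A\subseteq[K]$ satisfy $\pi(\mathcal A)\ge1/2$, and put $\bar\Lambda=\frac1n\sum_i\mathbb E[\Lambda_i\mathbf 1\{x_i\in\mathcal A\}]$. Under the assumptions of Theorem 3(a), $\bar\Lambda\ge\frac18\ln(1/\varepsilon)$. Under those of Theorem 3(b), with $\pi$ fixed, $\bar\Lambda\ge(\pi(\mathcal A)-o(1))\ln n$.*

*Proof.* Let

$$O_i=e^{-\Lambda_i}\,\frac{1-\pi_{x_i}}{\pi_{x_i}}\ \ge\ e^{-\Lambda_i}$$

be the posterior odds against the true label of $i$, given $\mathcal Y$ and $x_{-i}$. Since $\mathbb Ee^{-\Lambda_i}\le1$, the negative part of $\Lambda_i$ has mean at most $1$. So for $0<r<1$,

$$\bar\Lambda\ge\Big(\pi(\mathcal A)-\frac1n\sum_i\Pr(O_i>r)\Big)\ln\frac1r-1. \tag{D.4}$$

The quantity $\mathbb E[O_i/(1+O_i)]$ is the probability that an independent posterior sample differs from $x_i$. This is at most $2\Pr(\hat x_i\ne x_i)$. By (D.3) and Markov's inequality, the average in (D.4) is at most $12\varepsilon/r$. Taking $r=\sqrt\varepsilon$, with $\varepsilon_0$ small, proves the first claim.

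For the second claim, let $G$ be the event that the output is correct and every label occurs at least twice. Then $\Pr(G)\to1$.

Two distinct labelings that induce the same partition, and use every label at least twice, differ in at least four coordinates. So for any $x'$ and $\mathcal Y$, at most one $x$ at Hamming distance one from $x'$ has $(x,\mathcal Y)\in G$. Changing measure from $x$ to $x'$ gives

$$\mathbb E\Big[\mathbf 1_G\sum_iO_i\Big]\le\mathbb E_{(x',\mathcal Y)}\,\#\{x:\ d_{\rm H}(x,x')=1,\ (x,\mathcal Y)\in G\}\le1 .$$

With $r=(\ln n)/n$, the average in (D.4) is at most $\Pr(G^c)+1/\ln n=o(1)$. ∎

By Jensen's inequality, $\mathbb E[\Lambda_i\mid x]$ is at most the average over $b\ne x_i$, with weights $\pi_b/(1-\pi_{x_i})$, of the divergence between the laws of $\mathcal Y$ under $x$ and $x^{i\to b}$. Only queries that contain $i$ contribute. Suppose that each contributes at most $D$ to this average whenever $x_i\in\mathcal A$. Then

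$$\text{cost}\ \ge\ \sum_i\mathbb EV_i\ \ge\ n\bar\Lambda/D. \tag{D.5}$$

### D.2 Proof of Theorem 3

We prove a bound for each of the three terms. The largest of three terms is at least a third of their sum.

**The term $1/\delta$.** Use crowd A, the uniform prior and $\mathcal A=[K]$, and include all the signs $\sigma_a$ in $\mathcal Y$. Changing $x_i$ from $a$ to $b$ matters only if the worker is attentive and $\sigma_a\ne\sigma_b$. The divergence per view is therefore

$$\frac\omega2\sqrt\Delta\,\ln\frac{1+\sqrt\Delta}{1-\sqrt\Delta}\le\frac{\omega\Delta}{1-\Delta}=\frac{2\delta}{1-\Delta}.$$

Lemma 4 and (D.5) give $\Omega(n\ln(1/\varepsilon)/\delta)$ in part (a), and $(1-o(1))\frac{1-\Delta}{2\delta}\,n\ln n$ in part (b).

**The term $\min\{1,K/k\}/\delta^2$.** Use crowd B with $\pi_1=1/2$, the other labels equally likely, and $\mathcal A=\{1\}$. Consider a query that contains $i$ and $\ell_b$ other items of label $b$.

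Changing $x_i$ from $1$ to $b$ does not change the law of the other signs. Given those signs, it changes the mean of the sign of $i$ from $\frac12+2\Delta$ to $\frac12+\sqrt{2\Delta}\,\hat\sigma_b$. Since $\mathbb E\hat\sigma_b=0$, (D.1) and (D.2) bound the divergence by

$$3\omega\,(4\Delta^2+2\Delta\,\mathbb E\hat\sigma_b^2)\le3\omega\Delta^2(4+24\ell_b).$$

As $\sum_b\ell_b\le k$, the average over $b$ is $O(\delta^2(1+k/K))$. Lemma 4 and (D.5) now give the second term of $\Gamma$ in both parts. This completes part (b).

**The term $K/(k\delta^2)$.** Use crowd A with the uniform prior, now with the signs $\sigma_a$ hidden. Fix $i$ and $x_{-i}$. Halt the algorithm if it is about to show $i$ more than $v_0=\lfloor K/(144\,\omega\Delta^2k)\rfloor$ times.

Let $\mathbb P_a$ be the law of the halted transcript when $x_i=a$. Let $\mathbb P_0$ be its law when $u_i$ is replaced by $0$. By (D.1) and (D.2), a query containing $i$ contributes at most $18\omega\Delta^2\ell_a$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. Hence

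$$\frac1K\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{18\omega\Delta^2kv_0}K\le\frac18 .$$

By Pinsker's inequality, the average total variation distance between $\mathbb P_0$ and $\mathbb P_a$ is at most $1/4$. The events that the algorithm finishes with $V_i\le v_0$ and $\hat x_i=a$ are disjoint for different $a$. Thus

$$\Pr(V_i\le v_0,\ \hat x_i=x_i)\le\frac1K+\frac14\le\frac34 .$$

Together with (D.3), this gives

$$\sum_i\mathbb EV_i\ge n\Big(\frac14-3\varepsilon\Big)(v_0+1)=\Omega\Big(\frac{nK}{k\delta^2}\Big).\qquad∎$$

### D.3 Proof of Theorem 4

Use crowd C, and include $\sigma_1$ but not $\sigma_2$ in $\mathcal Y$. Consider a query that contains $i$ and $\ell$ other disguised items. By (D.1), and (D.2) applied given $\sigma_1$, the divergence of its answer when $i$ is disguised from its answer when $i$ has label $1$ is at most

$$3\omega\,\mathbb E\big(8\Delta\sigma_1+\sqrt{2\Delta}\,\hat\sigma_2-2\Delta\big)^2=O(\delta^2(1+\ell)). \tag{D.6}$$

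We also use the data-processing bound, valid for every event $E$:

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\ln\frac1{\mathbb Q(E)}-\ln2. \tag{D.7}$$

Since the algorithm is non-adaptive, the law of its queries does not depend on the types of the items.

**(a)** Let $\mathbb P_0$ be the law in which the first $n'=\lfloor n/2\rfloor$ items have label $1$ and the rest are plain. For $i\le n'$, let $\mathbb P_i$ be the law in which item $i$ is disguised instead. These $n'$ alternatives have distinct true partitions.

Let $I$ be uniform on $[n']$, and let $E$ be the event that the output is the partition of the $I$th alternative. This event has probability at least $1/2$ when $\mathcal Y$ is drawn from $\mathbb P_I$. It has probability at most $1/n'$ when $\mathcal Y$ is drawn from $\mathbb P_0$. By (D.7),

$$\frac1{n'}\sum_{i\le n'}\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\ge\frac12\ln n'-\ln2 .$$

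By (D.6) with $\ell=0$, the $i$th divergence is $O(\delta^2\,\mathbb EV_i)$. Hence $\sum_i\mathbb EV_i=\Omega(n\ln n/\delta^2)$.

**(b)** Give the items independent types: label $1$ with probability $1/2$, disguised with probability $12\varepsilon$, and plain otherwise. By (D.3), at least half of the items satisfy $\Pr(\hat x_i\ne x_i)\le6\varepsilon$. For each of them,

$$\Pr(\hat x_i=2\mid i\text{ is disguised})\ge\frac12,\qquad\Pr(\hat x_i=2\mid x_i=1)\le12\varepsilon .$$

Compare the joint laws of $\mathcal Y$ and the other types under these two conditions. By (D.7), their divergence is at least $\frac12\ln\frac1{12\varepsilon}-\ln2$.

Each query contains at most $12\varepsilon k$ other disguised items in expectation. So by (D.6), the same divergence is $O(\delta^2(1+\varepsilon k)\,\mathbb EV_i)$. Summing over these items proves the claim. ∎
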